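# A Sharp Width Threshold for Training Deep Post-Activation ResNet with GELU or SiLU

Claude

*Autonomous unpublished manuscript*

## Abstract

When $\phi$ is ReLU and $\tau$ is small, gradient descent trains the residual network $h_l=\phi(h_{l-1}+\tau W_lh_{l-1})$ at a width $m$ at most linear in the depth $L$. We determine the width needed once ReLU is smoothed. We take Gaussian initialization, no normalization, a fixed data set, and $L\to\infty$. For a class of gated activations we identify a critical width $m_L^*$, which is $\Theta(\sqrt L\log^{3/4}L)$ for GELU and $\exp((\frac14+o(1))\log^2L)$ for SiLU.

For $\tau\le 1/(L\log^2(mL))$ this threshold is sharp in order. If $m/m_L^*\to0$, gradient descent makes no progress for $\exp(\Omega(L/\log L))$ iterations, even with step sizes that large. If $m/m_L^*\to\infty$ and $\log m\le L^{o(1)}$, it reduces the loss by a factor $\epsilon$ in $O(L^3\log(1/\epsilon))$ iterations. The latter result uses one common step size for GELU, and in general a smaller step size on the residual blocks. The lower bound extends to all $\tau\le L^{-1/2}$, at the same width for GELU and with the same leading exponent for SiLU. In particular, there are analytic activations, arbitrarily close to ReLU in the uniform norm, for which training stalls for exponentially long at every polynomial width.

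## 1 Introduction

Skip connections [He et al., 2016a] make very deep networks trainable, and the theory of over-parameterization offers a way to quantify this. Zhang et al. [2019] study a residual network (ResNet) in which, as in the original architecture, ReLU is applied after the addition. They scale the residual branch by $\tau=O(1/(L\log m))$. Their convergence theorem asks only that the width exceed $L$ and a polynomial in the data parameters. They conclude that a deep ResNet is nearly as easy to train as a two-layer network.

Many current networks replace ReLU by a smooth version such as GELU [Hendrycks and Gimpel, 2016] or SiLU [Elfwing et al., 2018]. One might expect this to make the theory easier. Indeed, Du et al. [2019] prove convergence at width polynomial in $L$ for smooth activations, and Zhang et al. describe the two papers as using the same model. However, Du et al. place the activation inside the residual branch, where it does not touch the skip path. This leaves a question open:

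*"If the activation after the addition is smoothed, how wide must a deep ResNet be for gradient descent to train it?"*

We answer it for fixed data and large depth. The answer depends on how fast $z-\phi(z)$ decays as $z\to+\infty$, and not on how well $\phi$ approximates ReLU uniformly.

- We define an explicit critical width $m_L^*$. For $\tau\le1/(L\log^2(mL))$, gradient descent and SGD stall when $m\ll m_L^*$. Gradient descent with suitable step sizes converges in $\mathrm{poly}(L)$ iterations when $m_L^*\ll m\le\exp(L^{o(1)})$.
- For GELU the critical width has order $\sqrt L\log^{3/4}L$, and plain gradient descent attains it.
- For $z/(1+e^{-\beta z})$, which is within $1/\beta$ of ReLU everywhere, the critical width is superpolynomial for every fixed $\beta$. Thus the theorem of Zhang et al. does not extend to this activation, even if any polynomial dependence on depth is allowed in the width, step size and iteration count.

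The mechanism is that ReLU is idempotent and its gated versions are not. The skip path applies $\phi$ to each neuron $L$ times, and only neurons that start far out in the Gaussian tail keep their signal. The main technical difficulty is the upper bound. Just above the threshold, very few neurons carry the signal, and those about to lose it amplify perturbations by a factor of about $L$.

### 1.1 Related works

Allen-Zhu et al. [2019] prove convergence for the ReLU version of our model at polynomial width, and Zhang et al. [2019] reduce the dependence on depth. Zhang et al. [2022] show that $\tau\asymp L^{-1/2}$ is the boundary of forward stability and prove convergence nearly up to it. Large-depth theories such as Marion et al. [2022] and Chaintron et al. [2026] keep the activation inside the branch. He et al. [2016b] argued, with experimental support, that an activation after the addition impedes training. Our results quantify this effect for gated activations.

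The closest lower bounds concern linear networks. Shamir [2019] proves exponential convergence time at width one. Hu et al. [2020] prove that Gaussian deep linear networks of width $L^{1-\gamma}$ stall for $\exp(\Omega(L^\gamma))$ iterations, nearly matching the upper bound of Du and Hu [2019]. We follow their strategy of trapping the iterates where the gradient is tiny, although the cause of the small gradient is different. We know of no earlier result that locates the depth dependence of the required width, up to constant factors, for a nonlinear ResNet.

Hayou et al. [2019] and Roberts et al. [2022] show that SiLU and GELU have delicate variance fixed points in wide feedforward networks. That analysis follows typical neurons, whereas our threshold is set by rare ones. In the upper bound we use gradient dominance [Karimi et al., 2016] and a path-length argument [Oymak and Soltanolkotabi, 2019]. We bound the gradient through the least singular value of a feature matrix, as in Nguyen and Mondelli [2020]. The random selection in Lemma 5 is Maurey's device [Pisier, 1981].

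### 1.2 Paper Organization

Section 2 defines the model and the critical width. Section 3 states the results and reduces them to gradient bounds, which Section 4 proves. Section 5 concludes. The appendices contain the one-dimensional calculations.

## 2 Model and Notations

The network consists of the following parts.

- Input layer: $h_0=\phi(g_0)$ with $g_0=Ax$.
- Residual layers $l\in[L-1]$: $h_l=\phi(g_l)$ with $g_l=h_{l-1}+\kappa_l$ and $\kappa_l=\tau W_lh_{l-1}$.
- Fully-connected layer: $h_L=\phi(g_L)$ with $g_L=W_Lh_{L-1}$.
- Output: $y=Bh_L/\sqrt m$.

The entries of $A\in\mathbb R^{m\times p}$, $W_l\in\mathbb R^{m\times m}$ and $B\in\mathbb R^{d\times m}$ are initialized independently from $\mathcal N(0,2)$, $\mathcal N(0,2/m)$ and $\mathcal N(0,2/d)$. For ReLU this is exactly the model of Zhang et al. [2019], with a factor $m^{-1/2}$ moved from $A$ to the output. The move gives input pre-activations of order one, the usual convention for non-homogeneous activations.

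The trainable parameters are $W=(W_1,\dots,W_L)$. The loss is $F=\sum_{i=1}^nF_i$, where $F_i=\frac12\|y_i-y_i^*\|^2$. A subscript $i$ refers to the input $x_i$, and a superscript $(0)$ to the initialization. We write $\|\cdot\|$ for Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm of a matrix or a tuple of matrices.

**Assumption 1.** The data are fixed. The inputs are distinct unit vectors, and the targets $y_i^*$ are not all zero.

**Assumption 2.** We have $\phi(z)=z\,s(z)$, where $s:\mathbb R\to(0,1)$ is nondecreasing and $C^2$. The derivatives $\phi',\phi''$ are bounded, and $\phi$ is bounded on $(-\infty,0]$. For all large $z$, the defect $\psi(z)=z-\phi(z)$ is convex and satisfies
$$c\le-\psi'(z)/\psi(z)\le Cz. \tag{1}$$

Examples are GELU, $z\Phi(z)$ with $\Phi$ the normal distribution function, and $\mathrm{SiLU}_\beta(z)=z/(1+e^{-\beta z})$ for $\beta>0$. The ratio in (1) is asymptotic to $z$ and to $\beta$, respectively. SiLU is the case $\beta=1$.

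Fix $a$ such that $s(0)a\ge2$ and such that convexity and (1) hold on $[s(0)a-1,\infty)$. Fix $\theta\in(s(a),1)$. Since $\phi'(0)=s(0)<\theta$,
$$|\phi(z)|\le\theta|z|\ \text{ for } z\le a,\qquad |\phi'(z)|\le\theta\ \text{ for } z \text{ near } 0. \tag{2}$$
For $l<L$, we call neuron $j$ *alive* at layer $l$ if $(g_l)_j>a$, and *dead* otherwise.

**Definition 1.** The map $\phi$ is an increasing bijection of $[0,\infty)$. Let $r_0=a$ and $r_l=\phi^{-1}(r_{l-1})$, and set
$$q_l=\mathbb P\{\mathcal N(0,2)>r_l\},\qquad m_L^*=\frac1{q_L},\qquad \Gamma_L=\frac1{Lq_L}\sum_{l=0}^{L-1}q_l .$$

All limits are as $L\to\infty$, with $m$ and $\tau$ depending on $L$. "With high probability" means with probability tending to one. The positive constants $c,C$ may depend on $\phi$ and the data, and may change from line to line. Throughout we assume
$$0<\tau\le L^{-1/2},\qquad \log(mL)=L^{o(1)}.$$
Some statements also require
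$$\tau\le\frac1{L\log^2(mL)}, \tag{3}$$
which is the scale of Zhang et al. [2019] up to a logarithm. Finally, put
$$Z=8\sqrt{\log(mL)}=L^{o(1)},\qquad \xi=\frac{4Z^2}{\log^2(mL)}=\Theta(Z^{-2}).$$

## 3 Main Result

The lower bound covers all updates of the form
$$W_l^{(t+1)}=W_l^{(t)}-\eta_{l,t}\frac n{|S_t|}\sum_{i\in S_t}\nabla_{W_l}F_i(W^{(t)}). \tag{4}$$
The step sizes and the nonempty batches $S_t\subseteq[n]$ may be chosen with full knowledge of the weights.

**Theorem 1.** Under Assumptions 1 and 2, there are $\alpha,c>0$ with the following property. Suppose that either

(i) $m=o(m^*_{\lceil\alpha L\rceil})$, in which case put $K=L$; or

(ii) $m=o(m_L^*)$ and (3) holds, in which case put $K=L/\log L$.

Then with high probability, every run of (4) with $0\le\eta_{l,t}\le e^{cK}$ satisfies $\|y_i(W^{(t)})\|\le e^{-cK}$ for all $i$ and all $t\le e^{cK}$. In particular, the loss remains $\frac12\sum_i\|y_i^*\|^2+o(1)$.

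**Theorem 2.** Under Assumptions 1 and 2, suppose that $k:=m/m_L^*\to\infty$. Run gradient descent with step size $\eta=1/(kL^3)$ on $W_L$ and step size $\lambda\eta$ on $W_1,\dots,W_{L-1}$, where $\lambda\in[0,1]$. Suppose that either (3) holds and $\lambda\Gamma_L=O(1)$, or $\lambda=0$. Then with high probability
$$F(W^{(t)})\le(1-c/L^3)^tF(W^{(0)})\qquad\text{for all }t\ge0.$$

Under (3), the two theorems identify $m_L^*$ as the threshold. Appendix A evaluates it for our two examples.

**Corollary 1.** For GELU, $m_L^*=\Theta(\sqrt L\log^{3/4}L)$ and $\Gamma_L=O(1)$. If $m=o(m_L^*)$, the conclusion of Theorem 1 holds with $K=L$ for every $\tau\le L^{-1/2}$. If $m/m_L^*\to\infty$ and (3) holds, Theorem 2 applies to plain gradient descent ($\lambda=1$).

**Corollary 2.** For $\mathrm{SiLU}_\beta$, $\log m_L^*\sim\log^2L/(4\beta^2)$. For each fixed $\gamma>0$, the conclusion of Theorem 1 holds with $K=L$ whenever $\tau\le L^{-1/2}$ and
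$$m\le\exp\big((1-\gamma)\log^2L/(4\beta^2)\big).$$
This includes every polynomial width.

**Remark 1.** We have $\sup_z|\mathrm{SiLU}_\beta(z)-\max\{z,0\}|\le1/\beta$. So an arbitrarily small analytic perturbation of ReLU makes the required width superpolynomial.

**Remark 2.** The obstruction lies in optimization, not capacity. Suppose the vectors $h_{i,0}$ are linearly independent and the columns of $B$ positively span $\mathbb R^d$. For $n=d=1$ this has probability $1-2^{1-m}$. Choose $W_1$ so that $g_{i,1}$ is $r_L$ times the $i$-th basis vector, and set the other residual weights to zero. The $h_{i,L-1}$ are then linearly independent, and some $W_L$ gives zero loss.

### 3.1 Proof's High-level Idea

When $\tau=0$, neuron $j$ is alive at layer $l$ exactly when $(Ax)_j>r_l$. Each input therefore has about $k=mq_L$ surviving neurons. If there are none, (2) makes the remaining layers a contraction, and the gradient is tiny. If $k\to\infty$, each input has survivors of its own, because distinct Gaussian projections are rarely extreme together. The features entering the top layer are then linearly independent.

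For $\tau>0$, we show that the residual branches shift the survival threshold by at most the largest partial sum of the $\kappa_l$. To keep this true during training, we bound the response of a neuron *summed over all layers*. This sum is at most $CLZ^2$, which is barely larger than the possible response at a single layer. Under (3), the feedback between neurons is then a contraction in a mixed $\ell_2(\ell_1)$ norm.

### 3.2 Proof Roadmap

Below the threshold we need a gradient upper bound.

**Theorem 3.** In the setting of Theorem 1, with high probability there is $\rho\in(0,1]$ such that, for all $i$ and all $W$ with $\|W-W^{(0)}\|_F\le\rho$,
$$\|y_i(W)\|\le e^{-cK},\qquad\|\nabla F_i(W)\|_F\le\rho e^{-3cK}.$$

Above the threshold, write $W_l=W_l^{(0)}+\sqrt\lambda X_l$ for $l<L$, and $W_L=W_L^{(0)}+X_L$. The algorithm of Theorem 2 is gradient descent in $X$ with step size $\eta$. Put $\Lambda=\min\{Z,k\}^{1/4}$ and $R=\Lambda/\sqrt k$.

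**Theorem 4.** In the setting of Theorem 2, with high probability $F(W^{(0)})\le\Lambda$, and on the ball $\|X\|_F\le R$,
$$ckF\le\|\nabla_XF\|_F^2\le kL^2F,\qquad\|\nabla_X^2F\|\le kL^3.$$

**Proof of Theorem 1.** Inside the ball of Theorem 3, an update has norm at most $n\rho e^{-2cK}$. Hence $e^{cK}$ updates have total length less than $\rho$, and the iterates stay in the ball. ∎

**Proof of Theorem 2.** Write $F^t=F(X^{(t)})$. Suppose $\|X^{(t)}\|_F\le R/2$ and $F^t\le\Lambda$. The next step has length at most $\eta L\sqrt{k\Lambda}\le R/2$, so it stays in the ball. The Hessian bound gives
$$F^{t+1}\le F^t-\tfrac\eta2\|\nabla F(X^{(t)})\|_F^2\le\Big(1-\frac c{2L^3}\Big)F^t .$$
If $F^t=0$, the iteration has stopped. Otherwise,
$$\sqrt{F^t}-\sqrt{F^{t+1}}\ge\frac{\eta\|\nabla F(X^{(t)})\|_F^2}{4\sqrt{F^t}}\ge\frac{\sqrt{ck}}4\|X^{(t+1)}-X^{(t)}\|_F .$$
Summing over the steps so far gives $\|X^{(t+1)}\|_F\le4\sqrt{\Lambda/(ck)}$. This is at most $R/2$ because $\Lambda\to\infty$, which closes the induction. ∎

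## 4 Proofs of Theorems and Critical Lemmas

From now on $L$ is sufficiently large. We begin with three one-dimensional facts, proved in Appendices A and B.

**Lemma 1.** (a) We have $r_l\to\infty$, and $r_l-r_b\le C\log(l/b)$ for $1\le b\le l$. For large $l$, $q_l\le l^{-c}$.

(b) We have $q_{l-1}/q_l\to1$ and $q_{L-\lceil L/\log L\rceil}\le Cq_L$. Uniformly in $l\le L$, $\mathbb P\{\mathcal N(0,2)>r_l\pm\xi\}=\Theta(q_l)$.

The next two lemmas concern a scalar sequence $z_l=\phi(z_{l-1})+\kappa_l$ with at most $L$ steps and $|z_0|\le Z-1$.

**Lemma 2.** Suppose $|\sum_{b\le l}\kappa_b|\le\xi$ for all $l$. Then $|z_l|\le Z$ for all $l$, and once $z_l\le a$ the sequence stays at most $a$. Moreover,
$$z_0>r_l+\xi\ \Longrightarrow\ z_l>a\ \Longrightarrow\ z_0>r_l-\xi .$$

**Lemma 3.** Suppose $\sum_l|\kappa_l|\le\xi$. For arbitrary real numbers $f_l$, let $u_0=0$ and $u_l=\phi'(z_l)(u_{l-1}+f_l)$. Then
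$$\sum_l|u_l|\le CLZ^2\max_t\Big|\sum_{l\le t}f_l\Big| .$$

### 4.1 Critical Lemmas at Initialization

Let $N_l$ count the pairs $(i,j)$ with $(Ax_i)_j>r_l-\xi$. Define
$$Y_0=m,\qquad Y_l=\theta Y_{l-1}+N_l,\qquad M=Z\Big(\sum_{l=0}^{L-1}Y_l\Big)^{1/2}.$$
These quantities depend only on $A$. We always have $1\le M\le CZ\sqrt{mL}$. Lemma 1(b) gives $\mathbb EN_l\le Cmq_l$, and also $q_b\le C\theta^{-(l-b)/2}q_l$ for $b\le l$. Therefore
$$\mathbb EY_l\le Cm\sum_{b=0}^l\theta^{l-b}q_b\le Cmq_l. \tag{5}$$

**Lemma 4.** Suppose $\|Ax_i\|_\infty\le Z-1$. Let $W$ be any weights with $\|W_l\|\le Z+1$, and let $t<L$. If $\|\sum_{b\le l}\kappa_{i,b}\|_\infty\le\xi$ for all $l\le t$, then $\|h_{i,l}\|^2\le Z^2Y_l$ for all $l\le t$.

*Proof.* The case $l=0$ follows from $|\phi(z)|\le|z|$. By Lemma 2, at most $N_l$ neurons are alive at layer $l$, each with value at most $Z$. Applying (2) to the others and using $\tau Z\to0$,
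$$\|h_{i,l}\|^2\le\theta^2(1+\tau(Z+1))^2\|h_{i,l-1}\|^2+Z^2N_l\le\theta\|h_{i,l-1}\|^2+Z^2N_l .$$
The claim follows by induction. ∎

For a sequence $u=(u_l)_{l<L}$ of vectors in $\mathbb R^m$, define
$$\|u\|_*=\Big(\sum_j\Big(\sum_l|(u_l)_j|\Big)^2\Big)^{1/2}.$$
Note that $\sum_l\|u_l\|^2\le\|u\|_*^2$.

**Lemma 5.** With high probability, the following hold at initialization.

(a) For all $i$ and $l$, $\|Ax_i\|_\infty\le Z-1$, $\|W_l\|\le Z$ and $\|B\|\le Z\sqrt m$.

(b) For every sequence $u_1,\dots,u_{L-1}$,
$$\Big(\sum_{j}\max_{t<L}\Big|\sum_{l\le t}(W_lu_l)_j\Big|^2\Big)^{1/2}\le Z\|u\|_* .$$

(c) For all $i$ and $t<L$, $\|\sum_{l\le t}\kappa_{i,l}\|_\infty\le\xi$.

(d) If (3) holds, then $\sum_l|(\kappa_{i,l})_j|\le\xi/2$ for all $i,j$.

*Proof.* (a) Let $G$ be an $m\times m$ matrix of independent centered Gaussians with variances at most $2/m$. The sphere has a $1/4$-net with at most $9^m$ points, and $\|G\|$ is at most twice the maximum of $v^\top Gw$ over the net. Hence
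$$\mathbb P\{\|G\|>Z\}\le81^me^{-mZ^2/16}=\big(81(mL)^{-4}\big)^m. \tag{6}$$
A union bound handles the $W_l$. A Gaussian tail bound handles $Ax_i$, and Markov's inequality with $\mathbb E\|B\|_F^2=2m$ handles $B$.

(b) For maps $b,t:[m]\to[L-1]$, define
$$G^{b,t}_{jj'}=(W_{b(j')})_{jj'}\,\mathbf 1\{b(j')\le t(j)\}.$$
There are at most $L^{2m}$ such matrices. By (6), with high probability all have norm at most $Z$.

Fix such weights and a sequence $u$. Let $t(j)$ attain the $j$-th maximum, and put $w_j=\sum_l|(u_l)_j|$. Choose $b(j)=l$ at random with probability $|(u_l)_j|/w_j$, arbitrarily if $w_j=0$. Set $v_j=w_j\,\mathrm{sign}((u_{b(j)})_j)$. Then $\|v\|=\|u\|_*$, and
$$\big(\mathbb E_b[G^{b,t}v]\big)_j=\sum_{l\le t(j)}(W_lu_l)_j .$$
Jensen's inequality proves (b).

(c) Given the earlier layers, $(\kappa_{i,l})_j$ is a centered Gaussian with variance $2\tau^2\|h_{i,l-1}\|^2/m$. Let $V_{i,t}$ be the sum of these variances over $l\le t$. For any $v>0$, the maximal inequality for the exponential martingale gives
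$$\mathbb P\Big\{\exists t:\ \Big|\sum_{l\le t}(\kappa_{i,l})_j\Big|>\xi\text{ and }V_{i,t}\le v\Big\}\le2e^{-\xi^2/(2v)}. \tag{7}$$
By (5), Lemma 1(a) and Markov's inequality, there is $c>0$ such that $\sum_{l<L}Y_l\le mL^{1-c}$ with high probability. Take $v=2Z^2L^{-c}$. Since $\xi^2/v=L^{c-o(1)}$, with high probability none of the $nm$ events in (7) occurs.

Now induct on $t$. If (c) holds up to $t-1$, then Lemma 4 and $\tau^2\le1/L$ give $V_{i,t}\le v$. So (c) holds at $t$.

(d) With high probability, each $|(\kappa_{i,l})_j|$ is at most $Z$ times its conditional standard deviation. Part (c) and Lemma 2 give $\|h_{i,l-1}\|\le Z\sqrt m$. The sum is therefore at most $\sqrt2\tau LZ^2\le\xi/2$. ∎

We work on the event of Lemma 5 from now on.

### 4.2 Critical Lemmas after Perturbation

Dots denote derivatives along a line in weight space with direction $U$.

**Lemma 6.** Assume (3). Let $\rho\le1$ satisfy $\rho M\le Z^2\sqrt L$. Suppose the residual weights are $W_l=W_l^{(0)}+\Delta_l$ with $\|\Delta\|_F\le\rho$. Then, for all $i,j$ and $l<L$,
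$$\sum_b|(\kappa_{i,b})_j|\le\xi,\qquad\|\dot h_{i,l}\|\le M\|U\|_F,\qquad\|\ddot h_{i,l}\|\le LM^2\|U\|_F^2 .$$

*Proof.* Call a point of the ball *regular* if the first inequality holds there for all $i,j$. We omit the index $i$. At a regular point, Lemma 4 gives $\sum_{l<L}\|h_l\|^2\le M^2$. Note also that (3) gives $\tau L=O(Z^{-4})$.

*Linear response.* At a regular point, let $D_l=\mathrm{diag}(\phi'(g_l))$ and consider
$$u_0=0,\qquad u_l=D_l(u_{l-1}+\tau W_lu_{l-1}+f_l). \tag{8}$$
Apply Lemma 3 to each coordinate and take the Euclidean norm over coordinates. Use Lemma 5(b) for the terms with $W_l^{(0)}$, and the triangle inequality for the others. This gives
$$\|u\|_*\le CLZ^2\Big(\tau Z\|u\|_*+\tau\sum_l\|\Delta_lu_{l-1}\|+\sum_l\|f_l\|\Big).$$
By Cauchy–Schwarz, $\sum_l\|\Delta_lu_{l-1}\|\le\rho\|u\|_*$. Since $\tau LZ^3\to0$, the first two terms can be absorbed on the left. Thus
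$$\|u\|_*\le CLZ^2\sum_l\|f_l\|. \tag{9}$$

*First derivative.* The sequence $\dot h$ solves (8) with $f_l=\tau U_lh_{l-1}$, and $\sum_l\|f_l\|\le\tau M\|U\|_F$. So at regular points
$$\|\dot h\|_*\le CZ^{-2}M\|U\|_F. \tag{10}$$

*Every point is regular.* Follow a segment from the initialization. As long as its points are regular, (10) gives $\|h-h^{(0)}\|_*\le CZ^{-2}\rho M\le C\sqrt L$. We have
$$\kappa_l-\kappa_l^{(0)}=\tau W_l^{(0)}(h_{l-1}-h_{l-1}^{(0)})+\tau\Delta_lh_{l-1},$$
and therefore
$$\sum_l\|\kappa_l-\kappa_l^{(0)}\|\le C\tau LZ+\tau\rho M=O(Z^{-3}+Z^{-2}L^{-1/2})=o(\xi).$$
By Lemma 5(d), the sums defining regularity stay below $3\xi/4$. By continuity, the whole segment is regular.

*Second derivative.* Let $e_0=0$ and $e_l=\phi''(g_l)\odot\dot g_l\odot\dot g_l$, where $\dot g_l=(I+\tau W_l)\dot h_{l-1}+\tau U_lh_{l-1}$. By (10),
$$\sum_l\|e_l\|\le C\sum_l\|\dot g_l\|^2\le CZ^{-4}M^2\|U\|_F^2 .$$
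The sequence $u_l=\ddot h_l-e_l$ solves (8) with $f_l=(I+\tau W_l)e_{l-1}+2\tau U_l\dot h_{l-1}$. By (10) and $M\ge1$, we also have $\sum_l\|f_l\|\le CZ^{-4}M^2\|U\|_F^2$. Now (9) gives $\|\ddot h_l\|\le CLZ^{-2}M^2\|U\|_F^2$. Since $Z\to\infty$, this and (10) imply the stated bounds. ∎

### 4.3 Proofs of Theorems

**Proof of Theorem 3 (Gradient Upper Bound).** In case (i), let $\ell=\lceil\alpha L\rceil$, where $\alpha\le1/4$ is chosen below. In case (ii), let $\ell=L-\lceil L/\log L\rceil$. By Lemma 1(b), $\mathbb EN_\ell\le Cmq_\ell\to0$ in both cases. So with high probability, at initialization every neuron is dead from layer $\ell$ on, for every input. Put $\ell'=\ell+\lceil\sqrt L\rceil$. Since $\theta(1+\tau(Z+1))\le\sqrt\theta$, (2) gives
$$\|h_{i,\ell'}^{(0)}\|\le\theta^{\sqrt L/2}Z\sqrt m=o(1).$$

We next find $J\ge1$ such that $\|\dot h_{i,\ell'}\|\le J$ for all unit directions, throughout the ball of radius $\rho=1/(LJ)$.

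- In case (i), the quantity $\|h_l\|+\|\dot h_l\|$ grows by at most a constant factor $C_1$ per layer on the unit ball. Take $J=C_1^{\ell'}Z\sqrt m$, so that $\log J=\alpha L\log C_1+o(L)$.
- In case (ii), Lemma 6 allows $J=M$, so that $\log J=o(K)$.

On this ball, $\|h_{i,\ell'}\|\le o(1)+1/L=o(1)$. By induction, the pre-activations of all later residual layers are $o(1)$, and (2) gives
$$\|h_l\|\le\sqrt\theta\|h_{l-1}\|,\qquad\|\dot h_l\|\le\sqrt\theta\|\dot h_{l-1}\|+\|h_{l-1}\|\qquad(\ell'<l<L).$$
There are at least $K/2$ such layers. Passing through $W_L$ and $B$, we obtain
$$\|y_i\|+\|\dot y_i\|\le CZ^2(J+L)\theta^{K/4}=\rho\cdot CZ^2LJ(J+L)\theta^{K/4}.$$
Choose $\alpha$ so that $2\alpha\log C_1\le\frac18\log(1/\theta)$. In both cases the right side is then at most $\rho e^{-4cK}$ for some $c>0$. The theorem follows from $|\dot F_i|\le(\|y_i^*\|+\|y_i\|)\|\dot y_i\|$. ∎

**Proof of Theorem 4 (Gradient Lower Bound and Smoothness).**

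*Step 1: bounds on the ball.* At initialization, $\mathbb E\|h_{i,L}\|^2\le4(1+2\tau^2)^Lm=O(m)$. Hence $\mathbb EF(W^{(0)})=O(1)$. By Markov's inequality and (5), with high probability
$$F(W^{(0)})\le\Lambda,\qquad Y_{L-1}\le Zk,\qquad M^2\le Z^3kL\Gamma_L .$$
In particular, $\lambda M^2\le CZ^3kL$.

If $\lambda>0$, apply Lemma 6 with $\rho=\sqrt\lambda R$. This is allowed because $R\le1$ and $\rho^2M^2\le C\Lambda^2Z^3L\le Z^4L$. If $\lambda=0$, the residual layers do not move, and we use Lemma 5(c). In either case, Lemmas 2 and 4 apply throughout the ball $\|X\|_F\le R$. Since $k/m=q_L\le L^{-c}$, we get
$$\|h_{i,L-1}\|^2\le Z^3k,\qquad\|g_{i,L}\|^2\le(Z+1)^2Z^3k=o(m). \tag{11}$$

*Step 2: each input has its own survivors.* Define the disjoint sets
$$I_i=\big\{j:\ (Ax_i)_j>r_L+\xi,\ \ (Ax_{i'})_j\le r_{\lfloor L/2\rfloor}-\xi\ \text{ for all }i'\ne i\big\}.$$
The first condition has probability at least $cq_L$. Suppose it holds and the condition for some $i'$ fails. Then $(A(x_i+x_{i'}))_j>2r_L-C$ by Lemma 1(a). Since $\|x_i+x_{i'}\|<2$ and $r_L\to\infty$, this event has probability $o(q_L)$. Thus $|I_i|$ is binomial with mean at least $ck$. After decreasing $c$, with high probability $|I_i|\ge ck$ for all $i$.

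Let $j\in I_i$, and take any point of the ball. By Lemma 2, $(h_{i,L-1})_j\ge\phi(a)\ge2$. For $i'\ne i$, the neuron is dead from layer $\lfloor L/2\rfloor$ on, so
$$|(h_{i',L-1})_j|\le\theta^{L/2-1}Z+2\xi/(1-\theta)=o(1).$$
Let $H$ have columns $h_{i,L-1}$. Selecting one row from each $I_i$ gives an $n\times n$ matrix with least singular value at least one. There are at least $ck$ disjoint selections, so $H^\top H\succeq ckI$.

*Step 3: gradient dominance.* Let $v_i=\phi'(g_{i,L})\odot B^\top(y_i-y_i^*)/\sqrt m$. Then $\nabla_{W_L}F=\sum_iv_ih_{i,L-1}^\top$, and Step 2 gives
$$\|\nabla_{W_L}F\|_F^2\ge ck\sum_i\|v_i\|^2 .$$
By (11), all but $o(m)$ coordinates of $\phi'(g_{i,L})$ are at least $s(0)/2$.

Let $b_j$ be the columns of $B$. Since $m\to\infty$, with high probability $(m/d)I\preceq BB^\top\preceq(3m/d)I$ and $\sum_j\|b_j\|^4\le Cm$. By Cauchy–Schwarz, deleting any $o(m)$ columns changes $BB^\top$ by $o(m)$ in norm. Hence $\|v_i\|^2\ge c\|y_i-y_i^*\|^2$, which proves $\|\nabla_XF\|_F^2\ge ckF$.

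*Step 4: smoothness.* Along a unit direction in $X$, Lemma 6 gives
$$\|\dot h_{i,L-1}\|^2\le\lambda M^2\le CZ^3kL,\qquad\|\ddot h_{i,L-1}\|\le\lambda LM^2\le CZ^3kL^2 .$$
Both derivatives vanish if $\lambda=0$. Using (11), $\|W_L\|\le Z+1$ and $\|B\|\le C\sqrt m$, the chain rule gives
$$\|\dot y_i\|^2\le CZ^5kL,\qquad\|\ddot y_i\|\le CZ^5kL^2 .$$
The first bound yields $\|\nabla_XF\|_F^2\le CZ^5kLF\le kL^2F$. It also yields
$$\|y_i-y_i^*\|\le\sqrt{2\Lambda}+CR\sqrt{Z^5kL}\le CZ^3\sqrt L .$$
Consequently,
$$|\ddot F|\le\sum_i\big(\|\dot y_i\|^2+\|y_i-y_i^*\|\|\ddot y_i\|\big)\le CZ^8kL^{5/2}\le kL^3 .$$
This completes the proof. ∎

## 5 Conclusion

The mild depth dependence of the post-activation ResNet is not stable under smoothing of ReLU. With a gated activation and small $\tau$, the required width is the reciprocal of the probability that a neuron survives $L$ applications of the activation. This is of order $\sqrt L\log^{3/4}L$ for GELU and superpolynomial for SiLU.

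Our results are asymptotic in $L$ with the data fixed, and we have not optimized the iteration count $L^3$. When $\tau$ exceeds the bound in (3), our upper bound trains only the top layer. For SiLU it uses a smaller step size on the residual blocks, and we do not know whether one common step size attains the threshold. The lower bound does not cover normalization layers, or optimizers whose effective step sizes exceed $e^{cK}$.

## A Proofs of Lemma 1 and the Corollaries

*Proof of Lemma 1.* The sequence $r_l$ increases, and it diverges because $\phi$ has no positive fixed point. Its increments are $r_l-r_{l-1}=\psi(r_l)$. Let $\Psi(z)=\int_a^zdu/\psi(u)$. By (1),
$$e^{-Cr_l\psi(r_l)}\le\Psi(r_l)-\Psi(r_{l-1})\le1 .$$
Condition (1) also gives $z\psi(z)\to0$. Hence
$$\Psi(r_l)\sim l. \tag{12}$$

The lower bound in (1) gives $\Psi(z)\le C/\psi(z)$, so $\psi(r_l)\le C/l$. Summing yields $r_l-r_b\le C\log(l/b)$, and in particular $r_l=O(\log l)$. The upper bound in (1) gives $\Psi(z)\le e^{Cz^2}$. So $r_l^2\ge c\log l$ and $q_l\le l^{-c}$ for large $l$. This proves (a).

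The standard Gaussian hazard rate at $u$ is at most $1+\max\{u,0\}$. Therefore, for $r\ge1$ and $t\ge0$,
$$\mathbb P\{\mathcal N(0,2)>r-t\}\le e^{Crt}\,\mathbb P\{\mathcal N(0,2)>r\}.$$
Part (b) follows, because (a) gives
$$r_l(r_l-r_{l-1})\to0,\qquad r_L(r_L-r_{L-\lceil L/\log L\rceil})=O(1),\qquad r_L\xi=O(1).\qquad∎$$

*Proof of Corollaries 1 and 2.* The Gaussian tail estimate gives $1/q_l=\Theta(r_le^{r_l^2/4})$.

For GELU, $\psi(z)\sim e^{-z^2/2}/\sqrt{2\pi}$, so $\Psi(z)\sim\sqrt{2\pi}\,e^{z^2/2}/z$. By (12), $e^{r_l^2/2}=\Theta(lr_l)$ and $r_l^2\sim2\log l$. Thus
$$1/q_l=\Theta(\sqrt l\,r_l^{3/2})=\Theta(\sqrt l\log^{3/4}l).$$
It follows that $\sum_{l<L}q_l=O(Lq_L)$ and $m^*_{\lceil\alpha L\rceil}=\Theta(m_L^*)$. Now apply Theorems 1(i) and 2.

For $\mathrm{SiLU}_\beta$, $\psi(z)\sim ze^{-\beta z}$, so $\Psi(z)\sim e^{\beta z}/(\beta z)$ and $r_l\sim(\log l)/\beta$. Both $\log m_L^*$ and $\log m^*_{\lceil\alpha L\rceil}$ are therefore asymptotic to $\log^2L/(4\beta^2)$. Now apply Theorem 1(i). ∎

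## B Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* We have $|\kappa_l|\le2\xi=o(1)$. If $z_{l-1}\le a$, then $z_l\le\theta a+2\xi\le a$. So the indices with $z_l>a$ form an initial segment.

Let $w_l=z_l-\sum_{b\le l}\kappa_b$. Then $w_l=w_{l-1}-\psi(z_{l-1})$ and $|w_l-z_l|\le\xi$. Suppose $z_{l-1}>a$. Since $\psi$ decreases on $[a-1,\infty)$,
$$w_l+\xi\le\phi(w_{l-1}+\xi),\qquad w_l-\xi\ge\phi(w_{l-1}-\xi).$$
Because $\phi$ increases on $[0,\infty)$, induction gives
$$\phi^{\circ l}(z_0-\xi)\le z_l\le\phi^{\circ l}(z_0+\xi)$$
whenever $z_0,\dots,z_{l-1}>a$. The upper inequality shows that $z_l>a$ forces $z_0>r_l-\xi$. If $z_0>r_l+\xi$, the lower inequality shows successively that $z_1,\dots,z_l>a$.

It remains to bound $|z_l|$. While $z_l>a$, we have $z_l\le z_0+\xi\le Z$. The first term after this segment lies in $[-2\xi,a]$. Whenever $z_l\le a$ and $|z_l|\le Z$, we have $|z_{l+1}|\le\theta Z+2\xi\le Z$. ∎

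*Proof of Lemma 3.* By scaling, assume that all partial sums of the $f_l$ have absolute value at most one. Then $|f_l|\le2$. Let $t$ be the last index with $z_t>a$. If there is none, put $t=0$ and use only the last paragraph below.

For $l\le t$ we have $\phi'(z_l)=1-\psi'(z_l)\ge1$. Thus $u_l$ is a weighted sum of $f_1,\dots,f_l$ with positive nonincreasing weights. Summation by parts gives
$$|u_l|\le\prod_{b=1}^l\phi'(z_b)\le C\prod_{b=0}^{l-1}\phi'(z_b).$$
For $z>a$, convexity gives
$$\psi(\phi(z))=\psi(z-\psi(z))\ge\psi(z)-\psi'(z)\psi(z)=\psi(z)\phi'(z).$$
By (1) and $|z_{b+1}|\le Z$, we also have $\psi(\phi(z_b))\le e^{CZ|\kappa_{b+1}|}\psi(z_{b+1})$ for $b<t$. The product telescopes, and $Z\xi\le1$, so
$$|u_l|\le C\,\psi(z_l)/\psi(z_0)\qquad(l\le t). \tag{13}$$

By (1), there is a constant $C_2$ such that $\psi(z)\le C_2\psi(z_0)$ whenever $|z-z_0|\le2/Z$. We distinguish two cases.

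- Suppose $\psi(z_0)\le1/(C_2LZ)$. Induction gives $|z_l-z_0|\le l/(LZ)+\xi\le2/Z$. So (13) gives $\sum_{l\le t}|u_l|\le CL$.
- Suppose $\psi(z_0)>1/(C_2LZ)$. We have $\sum_{l=0}^t\psi(z_l)=z_0-\phi(z_t)+\sum_{l\le t}\kappa_l\le Z$. So (13) gives $\sum_{l\le t}|u_l|\le CLZ^2$.

For $l>t$ we have $z_l\le a$. Since $\phi$ is bounded on $(-\infty,a]$, we get $|z_{t+2}|\le C$, and afterwards $|z_{l+1}|\le\theta|z_l|+\xi$. By (2), all but a bounded number of these layers satisfy $|\phi'(z_l)|\le\theta$. Hence $|u_l|\le C\theta^{l-t}|u_t|+C$ for $l>t$, and
$$\sum_{l>t}|u_l|\le C(|u_t|+L)\le CLZ^2 .\qquad∎$$
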